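\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Hom}{Hom}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\title{\textbf{Identifiability of Multinomial Bilinear Logistic Regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multinomial bilinear logistic regression gives each of $K$ classes an $s\times t$ weight matrix of rank $r$. Adding one matrix to all the weights does not change the class probabilities, but it usually raises the ranks. We ask how many classes are needed for the rank constraint to remove this ambiguity, and we answer the question for every $s$, $t$ and $r$, for almost all weights. For square matrices, three classes suffice exactly when $r\le s/3$, and $K\ge4$ classes suffice exactly when $r<(1-K^{-1/2})s$. For rectangular matrices and $K\ge4$, part of the threshold is an infinite staircase that parameter counting misses. We also compute the dimension of the model in all cases. When $r<st/(s+t)$, one random linear system recovers the weights from their differences with the fewest classes possible, and certifies that the answer is unique.
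\end{abstract}

\section{Introduction}

Bilinear logistic regression~\cite{dyrholm} classifies a matrix, such as a channel-time EEG recording, by means of a low-rank weight matrix $UV^\top$. Much of its appeal is that the factors can be read as spatial and temporal patterns. Shi, Xu and Baraniuk~\cite{shi} added sparsity to this model, and closed their paper with a multinomial version. There they set the weight of one class to zero without loss of generality, and then give each remaining class a bilinear weight.

For unrestricted weights, fixing a reference class loses nothing, since only differences of weights are observable. For bilinear weights it does lose something, because a difference of two matrices of rank $r$ typically has larger rank. This suggests giving \emph{every} class a weight of rank $r$. A common shift may then be incompatible with the rank constraints. In that case the class probabilities determine the pattern of each class itself, which is impossible in ordinary multinomial regression. How many classes does this take?

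Counting parameters suggests the condition $K(s-r)(t-r)\ge st$. This is not the answer. With three classes and $5\times5$ weights of rank two the count reads $27>25$, yet almost every model has a curve of equivalent weights.

We prove three results. First, we find the dimension of the ambiguity for all $(s,t,r,K)$, and list the formats in which the count fails (Theorem~\ref{thm:dim}). Second, we give a non-iterative algorithm that recovers the weights in every identifiable format with $r<st/(s+t)$ (Theorem~\ref{thm:alg}). Third, we determine exactly when almost every model is globally identifiable (Theorem~\ref{thm:global}). The same results say how many low-rank adaptations of a neural network layer reveal the layer they were made from.

\section{Multinomial bilinear logistic regression}

\subsection{Problem Definition}

We consider the model
\begin{equation}\label{eq:model}
P(y=c\mid \mathbf X)\ \propto\ \exp\big(\tr(U_c^\top \mathbf XV_c)+b_c\big),\qquad c=1,\dots,K,
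\end{equation}
with $U_c\in\R^{s\times r}$ and $V_c\in\R^{t\times r}$. Write $W_c=U_cV_c^\top$ and $W=(W_1,\dots,W_K)$. Taking log-odds shows that two parameter sets give the same probabilities for all $\mathbf X$ exactly when the weights differ by a common matrix and the intercepts by a common scalar.

\begin{definition}
The set of admissible shifts of $W$ is
\[
\mathcal S(W)=\{M\in\R^{s\times t}:\ \rank(W_c+M)\le r\ \text{ for all } c\}.
\]
We call $W$ identifiable if $\mathcal S(W)=\{0\}$.
\end{definition}

Identifiability concerns the products $W_c$, and not the way each is factored. ``Almost every'' refers to Lebesgue measure on the factors. Throughout we assume
\[
K\ge3,\qquad 1\le r<t\le s.
\]
This omits only trivial cases. We may transpose to get $t\le s$, every shift is admissible if $r\ge t$, and $-W_1-W_2$ is admissible if $K=2$.

\subsection{Prior Art}

\subsubsection{The Shift Ambiguity}

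The usual remedies are a reference class, as in~\cite{shi}, or a penalty that selects one representative~\cite{friedman}. Powers, Hastie and Tibshirani~\cite{powers} discuss this selection for a nuclear norm taken across classes. These are conventions, and they do not recover a true shift.

\subsubsection{Recovering a Common Matrix}

Finding $M$ from the matrices $M+W_c$ is also the problem of recovering pretrained weights from several low-rank adaptations. Horwitz, Kahana and Hoshen~\cite{horwitz} introduced that problem and attacked it empirically by alternating minimization. The closest theorem we know is due to Block et al.~\cite{block}: three tasks determine the common matrix for generic positive semidefinite perturbations with $3r\le s=t$. In that range one can simply intersect the column spaces of pairwise differences. This method is useless once $2r\ge s$, since the differences then carry no rank information. The case $s=t=2$, $r=1$ is a split-signature form of satellite positioning, for which the roles of four and five satellites are known~\cite{boutin}. We know of no earlier determination of the threshold in general.

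\subsubsection{Systems of Subspaces}

Our local analysis concerns representations of a star-shaped quiver, and its tools are classical. Lemma~\ref{lem:rank} uses Schofield's count of maps of generic rank~\cite{schofield}; Reineke~\cite{reineke} has a related numerical argument for Kronecker quivers. Lemma~\ref{lem:red} is the reflection construction of Bernstein, Gelfand and Ponomarev~\cite{bgp}. The splitting in Theorem~\ref{thm:dim} is an instance of Kac's canonical decomposition~\cite{kac}. Similar staircases occur in interference alignment~\cite{wang}. Comparing tangent spaces to prove uniqueness is an idea from tensor decomposition~\cite{chiantini}, and our algorithm is related to the blow-ups used for noncommutative rank~\cite{iqs}. We prove the statements we need.

\subsection{The Threshold}

Put
\[
\alpha=1-\frac rt,\qquad \beta=\frac rs,\qquad
\chi=st-K(s-r)(t-r)=st\big(1-K\alpha(1-\beta)\big).
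\]
Then $\alpha+\beta\le1$, and $\chi$ is the dimension of $\mathcal S(W)$ predicted by counting. Define
\[
\phi(z)=\frac1{K(1-z)},\qquad \xi_0=0,\qquad \xi_{j+1}=\phi(\xi_j).
\]
Thus $\xi_1=1/K$, $\xi_2=1/(K-1)$, and $\chi\le0$ means $\alpha\ge\phi(\beta)$.

Call $z\in[0,1]$ \emph{central} if $Kz(1-z)\ge1$, that is, if $\phi(z)\le z$. For $K\ge4$ the $\xi_j$ increase strictly to
\[
\xi_\infty=\tfrac12\big(1-\sqrt{1-4/K}\big),
\]
and the central numbers form the interval $[\xi_\infty,1-\xi_\infty]$. For $K=3$ no number is central, and the sequence is $0,\frac13,\frac12,\frac23,1$, where we stop it.

\begin{definition}
The format $(s,t,r,K)$ is defective if, for some $j\ge1$,
\begin{equation}\label{eq:def}
\xi_{j-1}<\beta<\xi_j<\alpha<\xi_{j+1}.
\end{equation}
\end{definition}

We will show that \emph{almost every $W$ is identifiable if and only if the format is not defective and either $\chi<0$, or $\chi=0$ and $\beta$ is not central.}

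\section{Numerical Algorithm to Recover the Weights}

\subsection{A Random Linear System}

We are given $D_c=W_c+M$ with $M$ unknown. For instance, the log-odds against class $K$ provide $D_c=W_c-W_K$. The kernel of $W_c$ is described by the equation $D_cq=Mq$, which is bilinear in the unknowns $(M,q)$. We look for kernel vectors among the columns of $QT_c$, where $T_c$ is random and $Q$ is shared by all classes. Treating $MQ$ as a new unknown $P$ makes the equations linear.

\begin{algorithm}[h]
\caption{Recovery of the Class Weights}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $D_1,\dots,D_K$, the rank $r$, and sizes $(n,k)$
\STATE Draw independent standard Gaussian matrices $T_1,\dots,T_K\in\R^{n\times k}$
\STATE Compute a basis $(P_i,Q_i)_{i=1}^d$ of
\[
\mathcal L=\{(P,Q)\in\R^{s\times n}\times\R^{t\times n}:\ (D_cQ-P)T_c=0\ \text{ for all }c\}
\]
\IF{$d=nt-Kkr$ and $\rank[Q_1\cdots Q_d]=t$}
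\STATE Return $\hat M=[P_1\cdots P_d][Q_1\cdots Q_d]^+$ and the weights $D_c-\hat M$
\ELSE
\STATE Report failure
\ENDIF
\end{algorithmic}
\end{algorithm}

Here $^+$ denotes the pseudoinverse. A successful run is a proof of uniqueness, with no genericity assumption on the input.

\begin{lemma}\label{lem:cert}
If Algorithm~\ref{alg} does not fail, then every $M$ with $\sum_c\rank(D_c-M)\le Kr$ equals $\hat M$.
\end{lemma}

\begin{proof}
The equation $(D_c-M)QT_c=0$ imposes at most $k\rank(D_c-M)$ linear conditions on $Q$. So the $Q$ satisfying all $K$ equations form a space of dimension at least $nt-Kkr=d$. The corresponding pairs $(MQ,Q)$ lie in $\mathcal L$, and therefore exhaust it. Hence $P_i=MQ_i$ for all $i$. Since $[Q_1\cdots Q_d]$ has full row rank, $M=\hat M$.
\end{proof}

\subsection{Selection of $n$ and $k$}

The condition $r<st/(s+t)$ is equivalent to $\beta<\alpha$. In this range we take
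\begin{equation}\label{eq:size}
(n,k)=\begin{cases}
(t,\ t-r)&\text{if $\alpha$ is not central},\\
(K(s-r),\ s)&\text{if $\alpha$ and $\beta$ are central},\\
((K-1)s-Kr,\ s-r)&\text{if $\alpha$ is central and $\beta$ is not}.
\end{cases}
\end{equation}
The ratios $k/n$ are $\alpha$, $\phi(\beta)$ and $\phi(\phi(\beta))$, respectively. The system has $O(Ks^2)$ equations and unknowns, so Gaussian elimination solves it in $O(K^3s^6)$ arithmetic operations.

\section{Identifiability Analysis}

We first study the linearized problem, and then prove recovery and global identifiability. Unless stated otherwise we work over $\C$. \emph{Generic} means belonging to a nonempty Zariski open subset of an irreducible parameter space. A nonzero polynomial vanishes on a null set of real points, so generic statements hold for almost all real factors and almost all real $T_c$.

\subsection{Maps Between Configurations}

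\begin{definition}
A configuration $X$ of type $(n,k)$ is an $n$-dimensional space $X_0$ with $k$-dimensional subspaces $X_1,\dots,X_K$. For $n>0$ its slope is $k/n$. We write $\Hom(X,Y)$ for the space of linear maps $f:X_0\to Y_0$ with $f(X_c)\subseteq Y_c$ for all $c$.
\end{definition}

Let $X,Y$ have types $(n,k),(m,l)$ and slopes $x,y$. Then $\Hom(X,Y)$ is the kernel of the restriction map
\begin{equation}\label{eq:res}
\Hom(X_0,Y_0)\longrightarrow\bigoplus_c\Hom(X_c,Y_0/Y_c).
\end{equation}
Its dimension is therefore at least
\[
\chi(X,Y)=nm-Kk(m-l)=nm\big(1-Kx(1-y)\big),
\]
which is bilinear in the two types. Let $h(X,Y)$ be the least possible dimension for these types. It is attained by a generic pair.

\begin{lemma}\label{lem:rank}
Let $(X,Y)$ be a generic pair with $n,m\ge1$.
\begin{enumerate}
\item[(a)] If $x$ or $y$ is central, then $h(X,Y)=\max\{\chi(X,Y),0\}$.
\item[(b)] Suppose $\chi(X,Y)>0$, and either $x\le y$ or $Kx(1-x)>1$. Then $h(X,Y)=\chi(X,Y)$, and $\Hom(X,Y)$ contains a map of rank $\min\{n,m\}$.
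\end{enumerate}
\end{lemma}

\begin{proof}
Over the open set of pairs where $\dim\Hom$ is least, the triples $(X,Y,f)$ with $f\in\Hom(X,Y)$ form a vector bundle. It is irreducible and invariant under permuting the classes. So a generic triple has $\rank f=p$ and $\dim f(X_c)=q$, with $q$ independent of $c$. If $p=0$, then $h(X,Y)=0$ and there is nothing to prove. Assume $p>0$.

Maps of rank $p$ form a variety of dimension $p(n+m-p)$. Given $f$, the condition $\dim f(X_c)=q$ has codimension $(k-q)(p-q)$ in the choice of $X_c$. The condition $Y_c\supseteq f(X_c)$ then has codimension $q(m-l)$. Counting triples gives
\begin{equation}\label{eq:count}
\begin{split}
\chi(X,Y)\le h(X,Y)&\le p(n+m-p)-K\big[(k-q)(p-q)+q(m-l)\big]\\
&=\chi(X,Y)-e,
\end{split}
\end{equation}
where
\[
e=(n-p)(m-p)-K(k-q)(m-p-l+q).
\]
Thus $e\le0$, and $e=0$ implies $h(X,Y)=\chi(X,Y)$. If $p=n$, then $q=k$ and $e=0$. If $p=m$, then $e=K(k-q)(l-q)\ge0$, so again $e=0$. Both claims hold in these two cases.

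It remains to treat $0<p<\min\{n,m\}$. A generic $X$ has a subspace of dimension $n-p$, namely $\ker f$, that meets every $X_c$ in dimension $k-q$. Such subspaces depend on $p(n-p)$ parameters, so
\[
K(k-q)(p-q)\le p(n-p).
\]
Similarly, a generic $Y$ has a subspace of dimension $p$, namely $\im f$, that meets every $Y_c$ in dimension at least $q$. For a fixed subspace this condition on $Y_c$ has codimension at least $q(m-l)-q(p-q)$, so
\[
Kq(m-p-l+q)\le p(m-p).
\]
Put $u=(k-q)/(n-p)$, $v=q/p$ and $w=(l-q)/(m-p)$. The last two inequalities and $e\le0$ read
\begin{equation}\label{eq:three}
Ku(1-v)\le1,\qquad Kv(1-w)\le1,\qquad Ku(1-w)\ge1.
\end{equation}
They imply $w\le v\le u$. Now $x$ is an average of $u$ and $v$ with positive weights, and $y$ is such an average of $v$ and $w$. Hence
\[
w\le y\le v\le x\le u.
\]

If $x$ is central, then $1\le Kx(1-x)\le Ku(1-v)\le1$. This forces $u=v=x$ and $Kx(1-x)=1$. If $y$ is central, the same argument forces $v=w$. In either case the third inequality in \eqref{eq:three} is an equality. So $e=0$, which proves (a).

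We have also excluded $Kx(1-x)>1$. Finally, $x\le y$ forces $u=v=w=x=y$, and then \eqref{eq:three} gives $\chi(X,Y)\le0$. So an intermediate rank $p$ is impossible under the hypotheses of (b).
\end{proof}

For slopes that are not central we pass to the space of linear relations. Define the configuration $X'$ by
\[
X'_0=\Big\{(z_1,\dots,z_K)\in\bigoplus_cX_c:\ \sum_cz_c=0\Big\},\qquad
X'_c=\{z\in X_0':z_c=0\}.
\]

\begin{lemma}\label{lem:red}
\begin{enumerate}
\item[(a)] If every $K-1$ of the $X_c$ span $X_0$, then each projection $X_0'\to X_c$ is onto, and $\Hom(X,Y)\cong\Hom(X',Y')$ for every $Y$.
\item[(b)] If $X$ is generic of type $(n,k)$, then $X'$ is, up to isomorphism, generic of type $\big((Kk-n)_+,((K-1)k-n)_+\big)$. This also holds jointly for the members of a generic pair.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Every $z_c\in X_c$ is a sum of vectors from the other subspaces, so the projection is onto. Its kernel is $X'_c$. A map $f\in\Hom(X,Y)$ acts coordinatewise and gives an element of $\Hom(X',Y')$. Conversely, $g\in\Hom(X',Y')$ induces unique maps $f_c:X_c\to Y_c$ with $g(z)=(f_cz_c)_c$. Since $\sum z_c=0$ implies $\sum f_cz_c=0$, the $f_c$ are the restrictions of a unique map on $X_0$. The two constructions are mutually inverse.

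(b) Generic subspaces have sums of maximal dimension, which gives the type. If $(K-1)k\le n$, all $X_c'$ vanish and the type has only one configuration.

Otherwise take a generic $Z$ of the stated type. Each $Z_c$ has codimension $k$, and every $K-1$ of them intersect trivially because $(K-1)k\ge Kk-n$. Embed $Z_0$ diagonally and set
\[
X_0=\Big(\bigoplus_cZ_0/Z_c\Big)\Big/Z_0.
\]
Each summand embeds in $X_0$; call its image $X_c$. Then $X$ has type $(n,k)$, every $K-1$ of its subspaces span, and $X'\cong Z$. On the open set of configurations with this spanning property, $X'$ varies algebraically with $X$. So a nonempty open, isomorphism-invariant condition on $X'$ pulls back to a nonempty open condition on $X$. For pairs, apply the construction to either or both members.
\end{proof}

On slopes $z>1/K$, the passage from $X$ to $X'$ acts by the positive part of the increasing function
\[
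\psi(z)=\frac{(K-1)z-1}{Kz-1}.
\]
This function is the inverse of $\phi\circ\phi$, so $\psi(\xi_{j+2})=\xi_j$.

\begin{lemma}\label{lem:van}
If $x\ge\xi_{j+1}$ and $y\le\xi_j$, then $h(X,Y)=0$.
\end{lemma}

\begin{proof}
We use induction on $j$. For $j=0$ the $X_c$ span $X_0$ and all $Y_c$ vanish. For $j\ge1$ we have $x\ge1/(K-1)$, so Lemma~\ref{lem:red} replaces the pair by $(X',Y')$. If $y\le1/K$, then $Y'_0=0$. Otherwise $j\ge2$, and the new slopes satisfy $\psi(x)\ge\xi_{j-1}$ and $\psi(y)_+\le\xi_{j-2}$.
\end{proof}

\subsection{Dimension of the Ambiguity}

Let $\mathcal M$ be the manifold of $s\times t$ matrices of rank $r$, and let
\[
\pi(W)=(W_c-W_K)_{c<K}.
\]
To $W\in\mathcal M^K$ attach the configurations $A_c=\ker W_c$ and $B_c=\im W_c$. They have types $(t,t-r)$ and $(s,r)$ and slopes $\alpha$ and $\beta$, and $\chi(A,B)=\chi$. Every pair of these types arises in this way, so a generic $W$ gives a generic pair.

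The tangent space to $\mathcal M$ at $W_c$ consists of the matrices $EW_c+W_cF$. Equivalently, it consists of the maps that send $A_c$ into $B_c$. Therefore
\begin{equation}\label{eq:ker}
\ker d\pi_W\cong\Hom(A,B).
\end{equation}
We write $h=h(A,B)$.

\begin{theorem}[Dimension]\label{thm:dim}
For almost every real $W$, the set $\mathcal S(W)$ is, near $0$, a manifold of dimension $h$. If the format is not defective, then $h=\max\{\chi,0\}$. If \eqref{eq:def} holds, then
\begin{equation}\label{eq:h}
h=st\,\frac{\big(1-K\alpha(1-\xi_j)\big)\big(1-K\xi_j(1-\beta)\big)}{1-K\xi_j(1-\xi_j)}>\max\{\chi,0\}.
\end{equation}
\end{theorem}

\begin{proof}
The first claim follows from \eqref{eq:ker} and the constant rank theorem. We compute $h$ in three cases.

\textbf{Case 1: $\alpha$ or $\beta$ is central.} The format is not defective, and Lemma~\ref{lem:rank}(a) applies.

\textbf{Case 2: $K\ge4$ and one slope exceeds $1-\xi_\infty$.} The format is not defective, and the other slope is below $\xi_\infty$. If the large slope is $\alpha$, Lemma~\ref{lem:van} gives $h=0$. If it is $\beta$, then $\alpha<\beta$ and $K\alpha(1-\beta)<K\beta(1-\beta)<1$. Lemma~\ref{lem:rank}(b) then gives $h=\chi$.

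\textbf{Case 3: $K=3$, or both slopes are below $\xi_\infty$.} The linear map
\[
L(n,k)=(Kk-n,\ (K-1)k-n)
\]
has determinant one. Put $e_0=(1,0)$, $e_1=(K,1)$ and $e_{j+2}=L^{-1}e_j$, so that $e_2=(K-1,1)$. Then $e_j$ is a type of slope $\xi_j$, and $\det(e_j,e_{j+1})=1$. Hence every type with slope in $[\xi_j,\xi_{j+1}]$ is a nonnegative integer combination of $e_j$ and $e_{j+1}$.

For generic configurations $X^p,Y^q$ of slopes $\xi_p,\xi_q$, the number $\chi(X^p,Y^q)$ is positive if $p\le q$, zero if $p=q+1$, and negative if $p\ge q+2$. Lemmas~\ref{lem:rank}(b) and~\ref{lem:van} give
\begin{equation}\label{eq:pure}
h(X^p,Y^q)=\max\{\chi(X^p,Y^q),0\}.
\end{equation}
Lemma~\ref{lem:rank}(b) also shows that two generic configurations of the same type and of slope $\xi_p$ are isomorphic. So the endomorphisms of $X^p$ form a space of dimension $\chi(X^p,X^p)$.

Consider a sum $X=X^j\oplus X^{j+1}$ with generic summands, of total type $(n,k)$. Adding the four blocks gives $\dim\Hom(X,X)=\chi(X,X)$. The orbit of $X$ under $GL_n$ thus has dimension $n^2-\chi(X,X)=Kk(n-k)$, so it is open among all configurations of that type. Consequently a generic pair splits as
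\[
A\cong A^j\oplus A^{j+1},\qquad B\cong B^i\oplus B^{i+1},
\]
where $\alpha\in[\xi_j,\xi_{j+1}]$, $\beta\in[\xi_i,\xi_{i+1}]$, and some summands may vanish.

Now $\chi$ is a sum of four terms $\chi(A^p,B^q)$, and by \eqref{eq:pure}, $h$ is the sum of their positive parts. So $h=\max\{\chi,0\}$ unless both signs occur, in which case $h$ is larger. Both signs occur exactly when $i=j-1$ and all four summands are nonzero, which is \eqref{eq:def}. In that case $h=\chi(A^j,B^j)$. Since $\chi(A^{j+1},e_j)=\chi(e_j,B^{j-1})=0$, bilinearity gives
\[
h=\frac{\chi(A,e_j)\,\chi(e_j,B)}{\chi(e_j,e_j)}.
\]
This is \eqref{eq:h}.
\end{proof}

\begin{remark}
Including the intercepts, model \eqref{eq:model} has dimension $Kr(s+t-r)-h+K-1$. Almost no member of it has a reference-class form of rank $r$, because $W_1-W_K$ generically has rank $\min\{2r,t\}>r$.
\end{remark}

\subsection{Recovery and Global Identifiability}

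\begin{theorem}[Recovery]\label{thm:alg}
Suppose $h=0$ and $r<st/(s+t)$. For almost every real $W$ and every $M$, Algorithm~\ref{alg} with input $D_c=W_c+M$ and sizes \eqref{eq:size} returns $W$ with probability one. In particular, almost every $W$ is identifiable.
\end{theorem}

\begin{proof}
Let $T$ be the configuration of column spaces of the $T_c$, and let $\tau=k/n$. We claim that
\begin{equation}\label{eq:need}
h(T,B)=0,\qquad \tau<\phi(\alpha),\qquad \tau\le\alpha,\qquad n\ge t.
\end{equation}

If $\alpha$ is not central, then $T$ has the type of $A$. So $h(T,B)=h=0$ and $\tau=\alpha<\phi(\alpha)$.

If $\alpha$ and $\beta$ are central, then $\tau=\phi(\beta)$, so $\chi(T,B)=0$. Lemma~\ref{lem:rank}(a) gives $h(T,B)=0$. Since $\beta<\alpha$, we have $\tau<\phi(\alpha)\le\alpha$, and $n=s/\tau\ge t$.

If only $\alpha$ is central, then $\beta<\xi_\infty$. Choose $j$ with $\xi_{j-1}<\beta\le\xi_j$. Then
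\[
\xi_{j+1}<\tau=\phi(\phi(\beta))<\xi_\infty\le\phi(\alpha)\le\alpha,
\]
and Lemma~\ref{lem:van} gives $h(T,B)=0$. Also $n=s(1-\beta)/\tau\ge s$, because $\beta,\tau<\frac12$. This proves \eqref{eq:need}.

A pair $(P,Q)$ lies in $\mathcal L$ exactly when $(P-MQ)T_c=W_cQT_c$ for all $c$. This puts $P-MQ$ in $\Hom(T,B)$, which is generically zero. Hence
\[
\mathcal L=\{(MQ,Q):\ Q\in\Hom(T,A)\}.
\]
By \eqref{eq:need} and Lemma~\ref{lem:rank}(b), this space generically has dimension $\chi(T,A)=nt-Kkr$ and contains a pair with $\rank Q=t$. For real data the same holds for the real solutions. By Fubini's theorem, for almost every $W$ the algorithm almost surely does not fail. Lemma~\ref{lem:cert} finishes the proof.
\end{proof}

\begin{remark}\label{rem:limit}
No choice of $(n,k)$ extends Algorithm~\ref{alg} to $r\ge st/(s+t)$. Success requires $d=\chi(T,A)>0$. If $\alpha\le\beta$, this implies $\chi(T,B)>0$. But counting equations gives $d\ge\chi(T,A)+\chi(T,B)$.
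\end{remark}

\begin{theorem}[Global Identifiability]\label{thm:global}
\mbox{}
\begin{enumerate}
\item If $\chi>0$ or the format is defective, then $\mathcal S(W)$ is infinite for almost every $W$.
\item If $\chi=0$ and $\beta$ is central, then $\mathcal S(W)$ is finite for almost every $W$, but a nonempty open set of real tuples is not identifiable.
\item In all other cases, almost every $W$ is identifiable.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:dim}, $h>0$ exactly in the first case, which proves the first claim. Assume $h=0$, and put $a=t-r$.

\medskip
\textbf{The second case.} By \eqref{eq:ker}, $\pi$ has generically finite fibres on the irreducible variety of tuples of rank at most $r$. It remains to construct two real solutions that survive perturbation.

We have $\alpha=\phi(\beta)\le\beta$. It follows that $K\alpha(1-\alpha)\ge K\alpha(1-\beta)=1$, so $\alpha$ is central. Also $\alpha\le\frac12$, so $2a\le t\le2r$.

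We first claim that, for all $B$ in some nonempty Euclidean open set of configurations of type $(s,r)$, there are an injective map $M:\C^t\to\C^s$ and $a$-dimensional subspaces $A_c^*$ with
\begin{equation}\label{eq:sub}
MA_c^*\subseteq B_c\qquad\text{for all }c.
\end{equation}
If $s\le2r$, any injective $M$ works, since $\dim M^{-1}(B_c)\ge t-(s-r)\ge a$.

If $s>2r$, take a generic pair $(X,Y)$ of types $(t,a)$ and $(s-t,2r-t)$. Then $X\oplus Y$ has type $(s,r)$, and
\[
\chi(X,Y)=\chi-\chi(X,X)=Kar-t^2\ge0.
\]
By Lemma~\ref{lem:rank}(a), the map \eqref{eq:res} is onto. For $N:X_0\to Y_0$, compose $M_N=(I,N):X_0\to X_0\oplus Y_0$ with the $K$ quotient maps by $B_c$. At $N=0$ and $B=X\oplus Y$, the $c$th composite has rank $r$, kernel $X_c$ and cokernel $Y_0/Y_c$. The derivative in $N$, taken modulo the tangent spaces to the manifolds of rank-$r$ maps, is exactly \eqref{eq:res}. By the implicit function theorem, every nearby $B$ has an $N$ for which all $K$ composites have rank $r$. Their kernels serve as the $A_c^*$. This proves the claim.

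A Euclidean open set is Zariski dense. We can therefore fix such a $B$ with $\Hom(A,B)=0$ for generic $A$ of type $(t,a)$.

Now consider the following family of pairs of tuples. Its parameters are a matrix $M$, invertible $t\times t$ matrices $S_c=[S_c^1,S_c^2,S_c^3]$ with blocks of widths $a,a,t-2a$, and matrices $Z_c$ of size $s\times(t-2a)$. Define $W_c$ by the first of the equations
\[
W_cS_c=[\,0,\ -MS_c^2,\ Z_c\,],\qquad
(W_c+M)S_c=[\,MS_c^1,\ 0,\ Z_c+MS_c^3\,].
\]
The second follows from it. Both $W_c$ and $W_c+M$ have rank at most $r$.

Call a tuple \emph{regular} if all its ranks equal $r$ and $d\pi$ is injective there. Regularity of $W$ is a Zariski open condition on the parameters. It is also nonempty. Take $M$ from \eqref{eq:sub}, let $S_c^2$ span $A_c^*$, let $S_c^1$ be generic, and let $Z_c$ complete $MS_c^2$ to a basis of $B_c$.

The involution
\[
(M,S^1_c,S^2_c,S^3_c,Z_c)\mapsto(-M,S^2_c,S^1_c,S^3_c,Z_c+MS^3_c)
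\]
exchanges the two tuples. So both are regular for generic parameters, and hence for some real parameters with $M\ne0$. Since $\chi=0$, we have $\dim\mathcal M^K=(K-1)st$. Thus the real map $\pi$ is a local diffeomorphism at both tuples, and it takes the same value there. Every real tuple near the first therefore has an equivalent tuple near the second.

\medskip
\textbf{The third case.} If $\beta<\alpha$, apply Theorem~\ref{thm:alg}. Suppose $\alpha\le\beta$. Since $\chi\le0$, both slopes are central. We are not in the second case, so $\chi<0$, and consequently $K\beta(1-\beta)>1$.

Let $W$ be generic. Since $\alpha\ge\xi_\infty>1/(K-1)$, the configuration $A'$ is generic of type $(Ka-t,(K-1)a-t)$. Moreover,
\[
\chi(B,A')=s(Ka-t)-Kra=-\chi>0.
\]
By Lemma~\ref{lem:rank}(b), some $g\in\Hom(B,A')$ is injective or surjective. Its components are maps $G_c:\C^s\to A_c\subseteq\C^t$. By the definition of $A'$ they satisfy
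\begin{equation}\label{eq:normal}
\sum_cG_c=0,\qquad W_cG_c=0,\qquad G_cW_c=0.
\end{equation}

Let $\mathcal Y$ be the Zariski closure of $\pi(\mathcal M^K)$. By generic smoothness, $\pi(W)$ is a smooth point of $\mathcal Y$, with tangent space $\im d\pi_W$. By the first equation in \eqref{eq:normal}, the functional $Z\mapsto\sum_c\tr(G_cZ_c)$ has the form $\lambda\circ\pi$ for a linear $\lambda$. By the other two, $\lambda$ vanishes on $\im d\pi_W$.

Now let $M$ be an admissible shift, and put $\widetilde W_c=W_c+M$. For arbitrary square matrices $E_c,F_c$, the curve
\[
\varepsilon\mapsto\pi\big((e^{\varepsilon E_c}\widetilde W_ce^{\varepsilon F_c})_c\big)
\]
lies in $\mathcal Y$ and passes through $\pi(W)$. So $\lambda$ vanishes on its velocity at $\varepsilon=0$:
\[
\sum_c\tr\big(G_c(E_c\widetilde W_c+\widetilde W_cF_c)\big)=0.
\]
Hence $\widetilde W_cG_c=0$ and $G_c\widetilde W_c=0$. Subtracting \eqref{eq:normal} gives $MG_c=0$ and $G_cM=0$ for all $c$.

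If $g$ is injective, then $gM=0$ gives $M=0$. If $g$ is surjective, then $\im G_c=A_c$ by Lemma~\ref{lem:red}(a). These spaces span $\C^t$, so again $M=0$.
\end{proof}

\section{Applications}

\subsection{Number of Classes}

The following statements are read off from Theorem~\ref{thm:global}. Each says when almost every model is identifiable.

\subsubsection{Three Classes}

The condition is $r\le\min\{s/3,t/2\}$. Indeed, for $\beta\le\frac13$ the theorem requires $\alpha\ge\frac12$. For $\beta>\frac13$ we have $\alpha<\frac23$, so either $\chi>0$ or the format is defective. For the $5\times5$ example in the introduction, \eqref{eq:h} gives $h=1$.

\subsubsection{Square Matrices}

For $K\ge4$ no square format is defective, because $\alpha+\beta=1$ while every $\xi_j<\frac12$. If $\chi=0$, then $\alpha\le\frac12\le\beta$, so $\beta$ is central. The condition is therefore $K(s-r)^2>s^2$, and the least sufficient number of classes is
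\[
K_{\min}=\begin{cases}
3,& r\le s/3,\\
4,& s/3<r<s/2,\\
\big\lfloor s^2/(s-r)^2\big\rfloor+1,& r\ge s/2.
\end{cases}
\]

\subsubsection{Rectangular Matrices}

Let $K\ge4$ and $r/s<\xi_\infty$. The condition is that
\[
r/s\le\xi_j\quad\text{and}\quad r/t\le1-\xi_{j+1}\qquad\text{for some }j\ge1.
\]
This region is bounded by an infinite staircase, whose steps meet the curve $\chi=0$ only at their outer corners. Table~\ref{tab} lists the first corners. In particular, $r/t\le(K-2)/(K-1)$ is necessary however large $s$ is, whereas counting allows $r/t$ to approach $(K-1)/K$.

\begin{table}[h]
\centering
\caption{The first corners $(r/s,\ r/t)$ of the staircase.}\label{tab}
\begin{tabular}{|c|cccc|}\hline
$K$&$j=1$&$j=2$&$j=3$&$j=4$\\\hline
4&$(1/4,\,2/3)$&$(1/3,\,5/8)$&$(3/8,\,3/5)$&$(2/5,\,7/12)$\\
5&$(1/5,\,3/4)$&$(1/4,\,11/15)$&$(4/15,\,8/11)$&$(3/11,\,29/40)$\\\hline
\end{tabular}
\end{table}

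\subsection{Sparse Factors}

The penalties of~\cite{shi} can discard rows and columns of the data. The threshold then depends on how many are retained.

\begin{lemma}
Suppose all $W_c$ have rank $r$ and vanish outside a common block $I\times J$. Then $W$ is identifiable if and only if the tuple of its $I\times J$ blocks is identifiable.
\end{lemma}

\begin{proof}
An admissible shift of the blocks extends by zero. Conversely, assume the blocks are identifiable, and partition $M\in\mathcal S(W)$ so that $M_{11}$ is its $I\times J$ block. Passing to a submatrix does not raise rank, so $M_{11}=0$. Each column of $M_{12}$ must then lie in the column space of every block $W_c$. A nonzero common vector $u$ would give admissible shifts $uv^\top$ of the blocks. Hence $M_{12}=0$, and likewise $M_{21}=0$. Finally $\rank(W_c+M)=r+\rank M_{22}$, so $M_{22}=0$.
\end{proof}

For example, three generic classes of rank two on $64$ channels and $100$ time points are identifiable. Generic weights confined to the same five channels and five time points are not. So feature selection can restore the ambiguity, and large ratios $r/t$ matter even when $r$ is small.

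\subsection{Low-Rank Adaptation}

Suppose $K$ models share an unknown $s\times s$ layer $M$, each modified by its own generic update of rank $r$. For generic updates, the released matrices are guaranteed to determine $M$ exactly when $K\ge K_{\min}$. For every $r<s/2$, Algorithm~\ref{alg} recovers $M$ from four of them. The updates need not be small, centred or incoherent.

\section{Discussion}

We have determined when low rank removes the shift ambiguity of multinomial logistic regression, and the dimension of what remains when it does not. Two questions are left open.

\subsection{Noise}

Our theorems concern exact log-odds. For perturbed input one can replace $\mathcal L$ by the span of the $nt-Kkr$ trailing right singular vectors of the linear system, and use an orthonormal basis. The output is then a smooth function of the input near any successful exact run, so small errors propagate linearly. We have not estimated the condition number, which is what a finite-sample guarantee would require.

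\subsection{Computation at High Rank}

For $r\ge st/(s+t)$, sufficiently many classes still identify the weights, but Remark~\ref{rem:limit} shows that Algorithm~\ref{alg} cannot find them. We do not know whether some polynomial-time method succeeds for almost every $W$ throughout this range.

\begin{thebibliography}{99}

\bibitem{bgp} I.~N. Bernstein, I.~M. Gelfand, and V.~A. Ponomarev. Coxeter functors and Gabriel's theorem. \emph{Russian Mathematical Surveys}, 28, 1973.

\bibitem{block} J.~L. Block, S.~Srinivasan, L.~Collins, A.~Mokhtari, and S.~Shakkottai. Provable meta-learning with low-rank adaptations. arXiv:2410.22264.

\bibitem{boutin} M.~Boutin and G.~Kemper. Global positioning: the uniqueness question and a new solution method. \emph{Advances in Applied Mathematics}, 2024.

\bibitem{chiantini} L.~Chiantini and G.~Ottaviani. On generic identifiability of 3-tensors of small rank. \emph{SIAM Journal on Matrix Analysis and Applications}, 33, 2012.

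\bibitem{dyrholm} M.~Dyrholm, C.~Christoforou, and L.~C. Parra. Bilinear discriminant component analysis. \emph{Journal of Machine Learning Research}, 8, 2007.

\bibitem{friedman} J.~Friedman, T.~Hastie, and R.~Tibshirani. Regularization paths for generalized linear models via coordinate descent. \emph{Journal of Statistical Software}, 33, 2010.

\bibitem{horwitz} E.~Horwitz, J.~Kahana, and Y.~Hoshen. Recovering the pre-fine-tuning weights of generative models. In \emph{ICML}, 2024.

\bibitem{iqs} G.~Ivanyos, Y.~Qiao, and K.~V. Subrahmanyam. Non-commutative Edmonds' problem and matrix semi-invariants. \emph{Computational Complexity}, 26, 2017.

\bibitem{kac} V.~G. Kac. Infinite root systems, representations of graphs and invariant theory. \emph{Inventiones Mathematicae}, 56, 1980.

\bibitem{powers} S.~Powers, T.~Hastie, and R.~Tibshirani. Nuclear penalized multinomial regression with an application to predicting at bat outcomes in baseball. arXiv:1706.10272, 2017.

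\bibitem{reineke} M.~Reineke. Dimension expanders via quiver representations. \emph{Journal of Combinatorial Algebra}, 8, 2024.

\bibitem{schofield} A.~Schofield. General representations of quivers. \emph{Proceedings of the London Mathematical Society}, 65, 1992.

\bibitem{shi} J.~V. Shi, Y.~Xu, and R.~G. Baraniuk. Sparse bilinear logistic regression. arXiv:1404.4104, 2014.

\bibitem{wang} C.~Wang, T.~Gou, and S.~A. Jafar. Subspace alignment chains and the degrees of freedom of the three-user MIMO interference channel. \emph{IEEE Transactions on Information Theory}, 60, 2014.

\end{thebibliography}

\end{document}
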